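# A SHARP EXCHANGE EXPONENT FOR THE LADDER METHOD IN LINEAR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Ding proved that a solvable linear semi-infinite program on an interval, with continuous data of full rank and a Slater point, has an optimal solution that is a limit of ladder points. We give a constructive and quantitative form of this theorem for bounded data on any index set, without continuity or a Slater point. Suppose that the problem is solvable, and that either its optimal set is bounded or the initial ladder point has the optimal value. Then the ladder algorithm, with lexicographic ties and approximately most violated picks, reaches such a solution either finitely or along a subsequence. For fixed $n\ge3$ variables, it attains constraint violation at most $\varepsilon$ within $O(\varepsilon^{-(n-2)}\log^3(1/\varepsilon))$ exchanges. The exponent $n-2$ is optimal in the worst case, even for smooth data on an interval and exact picks. An example shows that the algorithm can fail when neither hypothesis holds.

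## 1. Introduction

The ladder method for linear semi-infinite programming (LSIP) is a dual simplex method. It stores $n$ constraints and replaces one of them at each iteration. Liu and Ding [9] derived it from a linear programming method of Liu [7]. Their main result [9, Theorem 2.3] says that a solvable problem has an optimal solution at a *generalized ladder point*. It assumes continuous data of full rank on an interval, and a Slater point. Its proof uses dense grids and does not show that exchanges find such a point. Their convergence result [9, Theorem 3.1(b.3)] assumes that the constraint violation tends to zero.

Liu [8] later gave conditions for the existence of an optimal generalized ladder point, including an equivalent one, and convergence results for a maximum violation rule. Much earlier, Carasso and Laurent ([1, 6]) obtained convergence of exchange algorithms without the Haar condition, using chains of subproblems of decreasing dimension. The iteration bounds known to us need more structure. Kitahara and Mizuno [4] treat finite programs in terms of the sizes of the positive basic variables. Oustry and Cerulli [10] allow constraints to be dropped when the objective is strongly convex.

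In this paper, we count the exchanges needed to realize the theorem of Liu and Ding. The bound involves neither the number of constraints nor the conditioning of the ladders, and we prove a lower bound with the same exponent. To our knowledge both bounds are new. We could not consult the full text of [8], and we claim no priority for qualitative statements that overlap with it or with [1, 6].

Norms are Euclidean. We consider the following problem, where $c\in\mathbb R^n\setminus\{0\}$, each $a(t)$ is a row vector, and $T$ is an arbitrary set.

**Problem P.**
$$\min\ c^Tx\qquad\text{s. t.}\quad a(t)x\le b(t)\quad\text{for } t\in T.$$

**Assumption 1.** $\|(a(t),b(t))\|\le1$ for all $t\in T$.

This is a normalization, since rescaling constraints changes neither the feasible set nor the ladder points. For bounded data one common factor suffices. We write $F$ for the feasible set, $V$ for the optimal value, and
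$$\varphi(x)=\sup_{t\in T}\max\{0,\ a(t)x-b(t)\}$$
for the constraint violation.

Section 2 states the main theorem and derives its consequences for existence. Section 3 analyzes the algorithm. Section 4 gives the example of failure and the lower bound, and Section 5 is a summary.

## 2. An optimality result

**Definition 2.1** ([7, 9]). A set $I=\{t_1,\dots,t_n\}\subset T$ generates a *ladder* $L(I)=\{x\mid a(t)x\le b(t),\ t\in I\}$ if the normals $a(t_i)^T$ are linearly independent and their cone contains $-c$. The vertex $x_I$ of $L(I)$ is a *ladder point*. A limit of ladder points is a *generalized ladder point*.

Every ladder point satisfies $c^Tx_I\le V$, so a feasible generalized ladder point is optimal. The *edges* $e_1,\dots,e_n$ of a ladder are defined by $a(t_i)e_i=-1$ and $a(t_j)e_i=0$ for $j\ne i$. They satisfy $c^Te_i\ge0$. The ladder is *non-degenerate* if all these inequalities are strict.

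We resolve ties lexicographically, as in [2]. A list $c,c_2,c_3,\dots$ of vectors spanning $\mathbb R^n$ defines a total order: $x\prec y$ if $(c^Tx,c_2^Tx,\dots)$ is lexicographically smaller than $(c^Ty,c_2^Ty,\dots)$. A ladder is *regular* if all its edges satisfy $e_i\succ0$, that is, if $x_I$ is the least point of $L(I)$. For an initial ladder $I_0=\{t_1,\dots,t_n\}$, the algorithm uses the list
$$c,\qquad c_2=-\textstyle\sum_i a(t_i)^T,\qquad -a(t_1)^T,\ \dots,\ -a(t_n)^T. \tag{1}$$
Then $I_0$ is regular, because $c_2^Te_i=1$.

**Lemma 2.2.** *Let $I$ be regular and $a(t)x_I>b(t)$. If $a(t)e_i\ge0$ for all $i$, then P is infeasible. Otherwise, exactly one replacement of an element of $I$ by $t$ gives a regular ladder $I'$, and $x_I\prec x_{I'}$.*

*Proof.* In the first case, constraint $t$ fails throughout $L(I)$. In the second case, replacing $t_i$ requires $a(t)e_i\neq0$ and gives the edges
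$$e_i'=-e_i/(a(t)e_i),\qquad e_j'=e_j+(a(t)e_j)e_i'\quad(j\ne i).$$
These are all $\succ0$ exactly when $a(t)e_i<0$ and $e_i/|a(t)e_i|$ is the least of the vectors $e_j/|a(t)e_j|$ with $a(t)e_j<0$. Those vectors are distinct, so $i$ is unique. Finally, $x_{I'}-x_I$ is a positive multiple of $e_i$. ∎

Fix $\rho\in(0,1]$. A *run* starts at $I_0$. While its current ladder point $x^k$ is infeasible, it applies Lemma 2.2 to a *pick* $t^k$ satisfying
$$a(t^k)x^k-b(t^k)\ge\rho\,\varphi(x^k). \tag{2}$$
If $\rho=1$, we require the supremum defining $\varphi(x^k)$ to be attained.

Suppose that P has an optimal solution $x^*$. We consider two cases.

* **(A)** The optimal set is bounded. Put $Q=\{x\mid c^Tx\le V\}$.
* **(B)** $c^Tx^0=V$. Put $Q=\{x\mid c^Tx\le V,\ c_2^Tx\le c_2^Tx^*\}$.

In both cases, the closed convex set $\{x\in Q\mid\varphi(x)\le1\}$ is bounded. Indeed, a recession direction $d$ satisfies $c^Td\le0$ and $a(t)d\le0$ for all $t$. In case (A) this forces $d=0$. In case (B) we also have $c_2^Td\le0$, so $a(t)d=0$ on $I_0$, and again $d=0$. Let $R\ge1$ bound the norms of the points of this set.

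In case (A) an initial ladder always exists. By separation, $-c$ is interior to the cone of all normals, and Carathéodory's theorem applies. Under the assumptions of [9], a solvable problem has Karush–Kuhn–Tucker multipliers and hence a ladder satisfying (B). This is the first step of the proof in [9]. Thus the next theorem contains the theorem of Liu and Ding.

**Theorem 2.3.** *Let Assumption 1 hold and let P be solvable.*

*(a) Under (A) or (B), every finite run ends at an optimal ladder point. In every infinite run, $c^Tx^k$ is non-decreasing and tends to $V$, and a subsequence of $\{x^k\}$ converges to a feasible generalized ladder point.*

*(b) Under (A) or (B), if $n\ge3$ and $0<\varepsilon\le1/2$, then every run has $\varphi(x^k)\le\varepsilon$ for some*
$$k\le C\,\varepsilon^{-(n-2)}\log^3(1/\varepsilon),$$
*where $C$ depends only on $n$, $\rho$ and $R$.*

*(c) For each $n\ge3$ there are $\gamma_n,R_n>0$ with the following property. For every $0<\varepsilon\le10^{-3}$, there is a problem on $T=[0,1]$ with $C^\infty$ data, $a(t)\ne0$, a Slater point, a unique optimal solution and $R\le R_n$. It has a run with $\rho=1$, through non-degenerate ladders only, in which*
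$$\varphi(x^k)\ge\gamma_n\varepsilon\qquad\text{for all } k<(100\varepsilon)^{-(n-2)}.$$

Parts (a) and (b) are proved in Section 3, and part (c) in Section 4.

Part (a) also sharpens the existence statement of [9]. Call $J\subset T$ a *support* if its normals are linearly independent and their cone contains $-c$. Put $F_J=\{x\mid a(t)x=b(t),\ t\in J\}$.

**Theorem 2.4.** *Let P be solvable, and let the normals span $\mathbb R^n$.*

*(a) P has a feasible generalized ladder point if and only if some $\bar x\in F$ satisfies $\inf_J\operatorname{dist}(\bar x,F_J)=0$, where $J$ ranges over the supports.*

*(b) If some ladder point has value $V$, in particular under the assumptions of [9], then every extreme point of the optimal set is a generalized ladder point.*

*(c) If $T$ is a compact interval and $a$ is real analytic on it, then P has a feasible generalized ladder point if and only if $\sup_Ic^Tx_I=V$.*

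*Proof.* (a) Necessity is clear, since ladder generators are supports. For sufficiency, choose supports $J_k$ such that the $F_{J_k}$ converge to an affine subspace $\Lambda\ni\bar x$ of the same dimension $m$. We show that every extreme point of $\Lambda\cap F$ is a generalized ladder point. An extreme point exists because this nonempty closed convex set contains no line [12, Corollary 18.5.3]. The case $m=0$ is immediate, so let $m\ge1$.

The exposed points of a closed convex set are dense among its extreme points [12, Theorem 18.6], and the generalized ladder points form a closed set. It therefore suffices to treat an exposed point $z$.

Restrict the constraints to $\Lambda$, and choose a nonzero linear objective whose unique minimizer on $\Lambda\cap F$ is $z$. By Theorem 2.3(a), this restricted problem has ladder points $y$ arbitrarily close to $z$. For large $k$, the $m$ constraints defining such a point $y$ determine a unique point $y_k\in F_{J_k}$, and $y_k\to y$. Together with $J_k$, they generate a ladder of P with ladder point $y_k$. Hence each $y$ is a generalized ladder point of P, and so is $z$.

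(b) Let $J$ consist of the indices with positive multipliers in a ladder of value $V$. By complementary slackness, $F_J\cap F$ is the optimal set. Apply the preceding argument with $J_k=J$.

(c) Necessity is clear. For sufficiency, Theorem 2.3(a) covers a bounded optimal set. Otherwise, there is $d\ne0$ with $c^Td=0$ and $a(t)d\le0$ on $T$. The analytic function $a(t)d$ is not identically zero, so it has finitely many zeros. Every index with a positive multiplier in a ladder is one of these zeros. Hence $c^Tx_I$ takes finitely many values. Its supremum $V$ is then attained, and (b) applies. ∎

## 3. Algorithm

The runs of Section 2 are produced as follows.

**A Lexicographic Ladder Algorithm**

**Step 0.** Choose $\rho$ and a ladder $I_0$. Form the order (1) and set $k=0$.

**Step 1.** Compute $x^k=x_{I_k}$. Stop if it is feasible. Otherwise choose $t^k$ satisfying (2).

**Step 2.** Apply Lemma 2.2. Stop if it shows infeasibility. Otherwise call the new ladder $I_{k+1}$, increase $k$ by one, and go to Step 1.

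The centered climbing rule of [9] with parameter $\tau=1$ is (2) with $\rho=1$. For $0<\tau<1$ and a centerline direction of unit length, its denominators lie between two positive constants, so it satisfies (2) for some $\rho>0$.

### 3.1. A count by angles

We pass to $\mathbb R^{n+1}$ and put
$$A_k=(a(t^k),-b(t^k)),\qquad X^k=\frac{(x^k,1)}{\|(x^k,1)\|},\qquad \psi(x)=\frac{\varphi(x)}{\|(x,1)\|}.$$
By (2), $\langle A_k,X^k\rangle\ge\rho\psi(x^k)$. Throughout Sections 3.1 and 3.2, we consider $N$ consecutive exchanges, renumbered from zero, such that
$$\langle A_k,X^k\rangle\ge\delta\qquad(0\le k<N) \tag{3}$$
for some $\delta\in(0,1]$.

Give the constraint entering at step $k$ the label $k$, even if it has appeared before. Give the $n$ initial constraints negative labels, with corresponding vectors $A_j$. We regard $I_k$ as a set of labels. Let $K_k=I_k\cap I_{k+1}$ be the set kept at step $k$, so that $I_{k+1}=K_k\cup\{k\}$.

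The points $x^0\prec\dots\prec x^N$ are finite in number. Normalizing $c+\eta c_2+\eta^2c_3+\cdots$ for small $\eta>0$ gives a unit vector $f$ for which $v_k=f^Tx^k$ is strictly increasing. Put $\Gamma(v)=(f,-v)$ and $\Gamma_k=\Gamma(v_k)$. Then $\Gamma(v)\perp(x,1)$ exactly when $f^Tx=v$.

For a set $J$ of labels, let $P_J$ be the orthogonal projection onto $\{A_j\mid j\in J\}^\perp$. If $J\subset K_k$, its range contains $X^k$ and $X^{k+1}$. We have
$$\langle\Gamma_k,X^k\rangle=\langle\Gamma_{k+1},X^{k+1}\rangle=0,\qquad \langle\Gamma_k,X^{k+1}\rangle>0>\langle\Gamma_{k+1},X^k\rangle.$$
Thus $P_J\Gamma_k$ and $P_J\Gamma_{k+1}$ are independent, and $P_J\Gamma(v)$ moves along a line that misses the origin. Define
$$\theta_k(J)=\angle(P_J\Gamma_k,P_J\Gamma_{k+1}),\qquad \omega(J)=\sum_{k:\,J\subset K_k}\theta_k(J),\qquad \Omega_q=\sum_{|J|=q}\omega(J).$$
Angles along such a line add up, so $\omega(J)<\pi$. In particular, $\Omega_0<\pi$. These projections play the role of the successive subproblems in [1, 6].

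**Lemma 3.1.** *Under (3),*
$$\Omega_q\le\pi\binom nq+\frac{\pi n}{\delta}\,\Omega_{q-1}\qquad(1\le q\le n-1), \tag{4}$$
*and $N\le(\pi n/\delta)^n$.*

*Proof.* We first record an elementary fact. Let $u,w$ be unit vectors at angle $\theta$, and let $P$ be an orthogonal projection with $\|Pu\|=\sigma>0$ and $Pw\ne0$. Then
$$\angle(Pu,Pw)\le\pi\theta/\sigma. \tag{5}$$
This is trivial if $\theta\ge\sigma$. Otherwise $\|Pu-Pw\|\le\theta$ bounds the angle by $\arcsin(\theta/\sigma)$.

The $q$-sets of initial labels contribute at most $\pi\binom nq$ to $\Omega_q$. Consider any other $q$-set $J$ with $\omega(J)>0$. Let $j\ge0$ be its largest label, and put $J'=J\setminus\{j\}$. For some $l$, we have $J\subset K_k$ exactly for $j<k<l$. Moreover, $J'\subset K_k$ for $j\le k<l$.

Let $u$ be the unit vector along $P_{J'}\Gamma_j$. Then $\sigma_J=\|P_Ju\|$ is the sine of the angle between $u$ and $P_{J'}A_j$. The unit vector $X^j$ is orthogonal to $u$, while $\langle P_{J'}A_j,X^j\rangle\ge\delta$ and $\|P_{J'}A_j\|\le1$. Hence $\sigma_J\ge\delta$, and (5) gives
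$$\omega(J)\le\angle(P_J\Gamma_j,P_J\Gamma_l)\le\frac{\pi}{\sigma_J}\sum_{k=j}^{l-1}\theta_k(J'). \tag{6}$$
A given term $\theta_k(J')$ occurs for at most $n$ sets $J$, since $j\in I_{k+1}$. Summing over $J$ proves (4). By induction, $\Omega_q\le\pi(q+1)(\pi n/\delta)^q$.

For $J=K_k$, the range of $P_J$ is a plane. As $x$ moves from $x^k$ to $x^{k+1}$, the vectors $(x,1)$ and $P_J\Gamma(f^Tx)$ remain orthogonal in this plane, so they turn through the same angle. Therefore
$$\theta_k(K_k)=s_k:=\angle(X^k,X^{k+1})\ge\langle A_k,X^k-X^{k+1}\rangle\ge\delta.$$
It follows that $N\delta\le\Omega_{n-1}\le\pi n(\pi n/\delta)^{n-1}$. ∎

### 3.2. Saving two powers of $\delta$

Lemma 3.1 uses only (3). Rule (2) also compares each pick with the other constraints. This saves one power of $\delta$ in the first projection and one in the last. Below, $\lesssim$ hides constants depending only on $n$, $\rho$ and $R$.

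**Lemma 3.2.** *Let $n\ge3$ and $\delta\le1/5$, and assume (2) and (3). Suppose that $\psi(x^0)\le2\delta/\rho$, that $\|x^0\|\le R$, and that there is a feasible point $x^*$ with $\|x^*\|\le R$. Then, with $\ell=\log(1/\delta)$,*
$$N\lesssim\delta^{-(n-2)}\ell^3.$$

*Proof.* Call a maximal sequence of consecutive steps with the same kept set a *flight*. During a flight, $X^k$ moves monotonically along a great circle, through a total angle in $[\delta,\pi)$. We bound $\Omega_{n-2}$, then the number of flights, and then the number of steps in each flight.

**Part 1: $\Omega_{n-2}\lesssim\delta^{-(n-3)}\ell$.** Regularity gives $x^N\preceq x^*$. We may therefore choose $f$ so that also $v_N\le v^*:=f^Tx^*$. All the values $v_k$ lie in $[v_0,v^*]\subset[-R,R]$. Put
$$\Delta(v)=\min\{v-v_0,\ v^*-v\},\qquad X^*=(x^*,1)/\|(x^*,1)\|.$$

For $j\ge0$, write $A_j=\alpha u+w$, where $u=\Gamma_j/\|\Gamma_j\|$ and $w\perp u$. Then $\|w\|\ge\langle w,X^j\rangle\ge\delta$, and $\sigma_{\{j\}}=\|w\|/\|A_j\|$.

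We have $\langle u,X^0\rangle\le0\le\langle u,X^*\rangle$. Choose $Y\in\{X^0,X^*\}$ with $\alpha\langle u,Y\rangle\ge0$, and put $g=|\langle u,Y\rangle|$. Then $g\ge\Delta(v_j)/(1+R^2)$. For either choice of $Y$,
$$|\alpha|g-\|w\|\le\langle A_j,Y\rangle\le2\delta/\rho\le2\|w\|/\rho.$$
Thus $\|A_j\|g\le(|\alpha|+\|w\|)g\le4\|w\|/\rho$. Together with $\sigma_{\{j\}}\ge\delta$, this gives $\sigma_{\{j\}}\gtrsim\delta+\Delta(v_j)$.

Now use (6), the bound $\omega<\pi$, and $\angle(\Gamma_j,\Gamma_l)\le v_l-v_j$. Since $\Delta$ is 1-Lipschitz,
$$\omega(\{j\})\lesssim\min\Big\{1,\frac{v_l-v_j}{\delta+\Delta(v_j)}\Big\}\le2\int_{v_j}^{v_l}\frac{dv}{\delta+\Delta(v)}.$$
Each interval $(v_k,v_{k+1})$ is covered by at most $n$ of these integrals. The integral over $[v_0,v^*]$ is at most $2\log(1+R/\delta)$, and the initial labels contribute at most $\pi n$. Hence $\Omega_1\lesssim\ell$. Iterating (4) proves Part 1.

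**Part 2: the number of flights is $\lesssim\ell\,(1+\Omega_{n-2}/\delta)$.** Consider two successive flights, of angular lengths $S$ and $S'$. Let $k$ be the last step of the first, and put $J=K_k\cap K_{k+1}$. Then $|J|=n-2$ and $K_{k+1}=J\cup\{k\}$. Let $\theta=\theta_k(J)$, and let $\theta'$ be the sum of $\theta_i(J)$ over the steps $i$ of the second flight.

We work in the three-dimensional range of $P_J$. Put $Z=X^{k+1}$, and let $u$ be the unit vector along $P_J\Gamma_{k+1}$. There are unit vectors $U,U'\perp Z$ such that
$$X^k=Z\cos s_k-U\sin s_k$$
and the second flight follows the arc $Z\cos r+U'\sin r$, $0\le r\le S'$. The vectors $u,U,U'$ lie in the plane orthogonal to $Z$. Put $\alpha=|\langle u,U\rangle|$ and $\alpha'=|\langle u,U'\rangle|$.

The point $X^k$ is orthogonal to a unit vector at angle $\theta$ from $u$. Each point of the second arc is orthogonal to a unit vector $P_J\Gamma(v)/\|P_J\Gamma(v)\|$ at angle at most $\theta'$ from $u$. Therefore
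$$\alpha\sin s_k\le\theta,\qquad \alpha'S'/\pi\le\alpha'\sin(\min\{S',\pi/2\})\le\theta'.$$
The vector $A_k$ is orthogonal to $Z$ and $U'$. Hence
$$|\langle A_k,U\rangle|\le\sin\angle(U,U')\le\alpha+\alpha',$$
where the last inequality follows by expanding $\det(U,U')$ in an orthonormal basis containing $u$. Consequently,
$$\delta\le\langle A_k,X^k\rangle\le(\alpha+\alpha')\sin s_k\le\theta+\pi\theta'S/S'.$$

So either $\theta+\theta'\ge\delta/(2\pi)$, or $S'<S/2$. The sum of $\theta+\theta'$ over all successive pairs is at most $2\Omega_{n-2}$. Thus the first alternative occurs at most $4\pi\Omega_{n-2}/\delta$ times. The second occurs at most $\log_2(\pi/\delta)$ times in succession. This proves Part 2.

**Part 3: each flight has $\lesssim\ell$ steps.** The argument adapts the product of value and slope used in Radzik's analysis of Newton's method [11]. Discard at most one step and split the flight into two arcs of length at most $\pi/2$.

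On one such arc, let $\xi$ be the angular coordinate, and let $\xi_k$ be the coordinate of $X^k$. For each step $l$ on the arc,
$$\langle A_l,X(\xi)\rangle=p_l\sin(\xi_{l+1}-\xi),\qquad\delta\le p_l\le1.$$
Put $\mu=\rho/2$. For $k\le l$, rule (2) at $x^k$ gives
$$p_ks_k\ge\mu\,p_l(s_k+\dots+s_l).$$
Hence the numbers $w_k=p_k^2s_k\in[\delta^3,\pi/2]$ satisfy
$$w_k\ge\mu^2r_{kl}w_l,\qquad r_{kl}:=\frac{(s_k+\dots+s_l)^2}{s_ks_l}\ge\max\Big\{\frac{s_k}{s_l},\frac{s_l}{s_k}\Big\}\ge1. \tag{7}$$

Put $B=2\mu^{-6}$ and fix an integer $M>B^{3/2}$. Any $M$ consecutive steps contain a pair $k\le l$ with $r_{kl}>B$. Otherwise their lengths would be within a factor $B$ of one another, and the first and last steps would give $r_{kl}\ge M^2/B^2>B$.

Applying (7) three times gives $w_{\rm first}\ge\mu^6Bw_{\rm last}=2w_{\rm last}$. Thus $w$ halves every $M-1$ steps, which proves Part 3.

The three parts together give $N\lesssim\delta^{-(n-2)}\ell^3$. ∎

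### 3.3. Convergence

*Proof of Theorem 2.3(a) and (b).* Since $x^0\preceq x^k\preceq x^*$, all iterates lie in $Q$. Suppose that $x\in Q$ and $\varphi(x)>1$. By convexity, $x^*+(x-x^*)/\varphi(x)$ lies in $Q$ and has violation at most one. Hence $\|x-x^*\|\le2R\varphi(x)$ and $\psi(x)\ge1/(1+3R)$. With $\delta_0=1/(2+3R)$, we obtain
$$\psi(x^k)\le\delta_0\quad\Longrightarrow\quad\|x^k\|\le R. \tag{8}$$

(a) As P is feasible, a run can stop only at a feasible ladder point. In an infinite run, Lemma 3.1 gives $\liminf\psi(x^k)=0$. By (8), a subsequence with $\psi\to0$ converges. Its limit is a feasible generalized ladder point, hence optimal. The non-decreasing values $c^Tx^k$ therefore tend to $V$.

(b) Put $\delta_j=2^{-j}\delta_0$, and let $k_j$ be the first index with $\psi(x^{k_j})\le\delta_j$. Lemma 3.1 gives $k_0\le(\pi n/(\rho\delta_0))^n$. By (8), Lemma 3.2 applies from $k_{j-1}$ to $k_j$ with $\delta=\rho\delta_j$. Thus
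$$k_j-k_{j-1}\lesssim\delta_j^{-(n-2)}\log^3(1/\delta_j).$$
Sum these bounds up to the first $j$ with $\delta_j\sqrt{1+R^2}\le\varepsilon$. As $n\ge3$, the sum is bounded by a constant times $\varepsilon^{-(n-2)}\log^3(1/\varepsilon)$. By (8), $\varphi(x^{k_j})\le\varepsilon$. ∎

The algorithm also recognizes problems without a solution.

**Corollary 3.3.** *Let Assumption 1 hold. Suppose that no $d\ne0$ satisfies $c^Td\le0$ and $a(t)d\le0$ for all $t$, as is the case if P has a non-degenerate ladder. Then P has no optimal solution if and only if the run stops with infeasibility in Step 2 or has $c^Tx^k\to\infty$.*

*Proof.* Either outcome implies infeasibility. Conversely, consider an infinite run with bounded values. By Lemma 3.1, a subsequence of $\{X^k\}$ tends to a unit vector $(d,s)$ with $s\ge0$ and $a(t)d\le b(t)s$ for all $t$. If $s=0$, then $c^Td=0$, contrary to the hypothesis. So $d/s$ is feasible. The hypothesis makes the level sets of $c^Tx$ on $F$ compact, so P is solvable. ∎

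## 4. Examples

The first example shows that the assumptions of [9] do not by themselves make the algorithm converge.

**Example 1.** Consider
$$\min\ z\qquad\text{s. t.}\quad t^2x+ty-z\le0\quad\text{for } t\in[-1,1].$$
The point $(0,0,1)$ is a Slater point, and the optimal set is the ray $\{x\le0,\ y=z=0\}$. Start, as in [9], from an artificial constraint $z\ge-M$ with $M>0$. Take the other two indices to be $t_1<0<t_2$, with $t_1/t_2$ irrational.

At the ladder point, $z=-M$ and the constraint function is $M(1-t/t_1)(1-t/t_2)$. Its maximum is at least $M$ and is attained only at $\bar t=(t_1+t_2)/2\ne0$. This is the pick for $\rho=1$.

The edges releasing $t_1$ and $t_2$ have zero cost. Along the edge releasing $t_2$, the constraint function changes at the rate $-t(t-t_1)/(t_2(t_2-t_1))$, and symmetrically for $t_1$. So Lemma 2.2 removes the index with the same sign as $\bar t$, and there is no tie. The new pair again has opposite signs and an irrational ratio. The run therefore stays at the value $-M$ forever, with violation at least $M$.

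The second example proves Theorem 2.3(c). It is a nested construction in the spirit of Klee and Minty [5]. To raise $x_q$ by an amount of order $\varepsilon$, the run goes around a triangle about $1/\varepsilon$ times. Each circuit requires it to raise $x_{q+1}$ in the same way.

**Example 2.** Let $n\ge3$ and $0<\varepsilon\le10^{-3}$. Put
$$\kappa=(8+5\varepsilon)\varepsilon^2,\qquad m=\lfloor\varepsilon/(10\kappa)\rfloor\ge1/(100\varepsilon),\qquad p_i=-4\varepsilon+i\kappa\quad(0\le i\le m).$$
Thus $-4\varepsilon\le p_i\le-3.9\varepsilon$. For each *level* $q=1,\dots,n-2$, write $(u,y,h)=(x_q,x_{q+1},x_n)$. We require the following functions to be non-positive, where $0\le i<m$ and $1\le j\le n$:
$$\begin{aligned}
G_{q,i}&=p_i+\varepsilon^2+\varepsilon(1-y-h)-u, & D_{q,0}&=p_0-u,\\
H_{q,i}&=p_i+2\varepsilon^2+\varepsilon h+\varepsilon^2(1-y-h)-u,\qquad & W_q&=y+h-1,\\
D_{q,i+1}&=p_{i+1}+\varepsilon y-u, & Z_j&=-x_j.
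\end{aligned}$$
For now, order points lexicographically by $(x_1,\dots,x_n)$.

**The path.** A *passage of level $q$* starts from the ladder
$$D_{1,i_1},\ \dots,\ D_{q-1,i_{q-1}},\ D_{q,0},\ Z_{q+1},\ \dots,\ Z_n\qquad(i_1,\dots,i_{q-1}\ge1).$$
It ends at the same ladder with $Z_q$ in place of $D_{q,0}$. The first $q-1$ constraints stay fixed and make $x_1,\dots,x_{q-1}$ increasing affine functions of $u$. In the steps tabulated below, the constraints $Z_j$ with $q+1<j<n$ also stay fixed. For $i=0,\dots,m-1$, the remaining three constraints change as follows. The subscript $q$ is omitted from $D,G,H,W$.

| step | entering | resulting constraints | resulting $(u,y,h)$ |
|---|---|---|---|
| start | | $D_i,\ Z_{q+1},\ Z_n$ | $(p_i,\ 0,\ 0)$ |
| 1 | $G_i$ | $D_i,\ Z_{q+1},\ G_i$ | $(p_i,\ 0,\ 1+\varepsilon)$ |
| 2 | $W$ | $G_i,\ Z_{q+1},\ W$ | $(p_i+\varepsilon^2,\ 0,\ 1)$ |
| 3 | $H_i$ | $G_i,\ W,\ H_i$ | $(p_i+\varepsilon^2,\ 1+\varepsilon,\ -\varepsilon)$ |
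| 4 | $Z_n$ | $H_i,\ W,\ Z_n$ | $(p_i+2\varepsilon^2,\ 1,\ 0)$ |
| 5 | $D_{i+1}$ | $H_i,\ Z_n,\ D_{i+1}$ | $(p_{i+1}-5\varepsilon^2,\ -5\varepsilon,\ 0)$ |

In step 6, if $q=n-2$, then $Z_{n-1}$ replaces $H_i$. If $q<n-2$, then $D_{q+1,0}$ replaces $H_i$, and a complete passage of level $q+1$ follows. In both cases we arrive at the starting row for $i+1$. After $m$ circuits, $Z_q$ replaces $D_m$ at the point $(p_m,0,0)$.

Minimizing $u$, then $y$, then $h$ shows that each listed point is the least point satisfying its three constraints. All the ladders are therefore regular. Each entering constraint is violated, so every step is the exchange of Lemma 2.2. The passage of level 1 has at least $m^{n-2}$ steps.

**The weights.** We now scale the constraints so that each entering constraint is the unique most violated one. Put $\beta=\varepsilon+\varepsilon^2$ and $\beta'=\varepsilon+\kappa-2\varepsilon^2$. Both lie in $[\varepsilon,1.01\varepsilon]$. The unscaled violations of the constraints entering at steps 1, 3 and 5 are $\beta$, $\beta$ and $\beta'$.

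Since $|p_i|>\beta$, the numbers $|p_i|e^{i\kappa/\beta}$ increase with $i$. We can thus choose $\zeta$ with
$$\zeta|p_i|<\beta e^{-i\kappa/\beta}\quad(i<m),\qquad\zeta|p_m|>\beta e^{-m\kappa/\beta}. \tag{9}$$
These inequalities give $0.2<\zeta<\beta/(4\varepsilon)$.

The *soft constraints of level $q$* are $G_{q,i}$, $H_{q,i}$, $D_{q,i+1}$ and $Z_q$. They receive the respective weights
$$10^qe^{-i\kappa/\beta},\qquad 2\cdot10^qe^{-i\kappa/\beta},\qquad 2\cdot10^qe^{-i\kappa/\beta'},\qquad 10^q\zeta.$$
All these exponentials lie in $[0.9,1]$. The remaining constraints are *hard*. We give $D_{q,0}$, $Z_{n-1}$ and $Z_n$ the weight $10^n$, and $W_q$ the weight $(n-q)10^n$.

Consider a tabulated point of level $q$, or the point $(p_m,0,0)$. It has $x_j\in[p_0,p_m]$ for $j\le q$, and $x_j=0$ for $q+1<j<n$. For every level $j$, the numbers $x_{j+1}$, $x_n$ and $1-x_{j+1}-x_n$ are at most $1+5\varepsilon$. So each unscaled function $G_{j,i},H_{j,i},D_{j,i+1}$ is at most $p_m+1.1\varepsilon-x_j$. It follows that the weighted violation of a soft constraint of level $j$ is:

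* at most $4.4\varepsilon\cdot10^j$ in all cases, since $x_j\ge-5\varepsilon$;
* at most $2.4\varepsilon\cdot10^j$ if $x_j\ge p_0$;
* zero if $x_j\ge0$.

*Steps 2, 4 and 6.* Before step 2, the violated hard constraints are the $W_j$ with $j\ge q$. Each is violated by $\varepsilon$, and $W_q$ has the largest weight. Before steps 4 and 6, the prescribed constraint is the only violated hard constraint. In all three cases its weighted violation is at least $\varepsilon\cdot10^n$, which exceeds that of every soft constraint.

*Steps 1, 3, 5 and the final step.* Here $(y,h)$ is $(0,0)$, $(0,1)$, $(1,0)$ and $(0,0)$, respectively. No hard constraint is violated, and no soft constraint of a level above $q$ is violated. Measure weighted violations in units of $10^q$. Levels below $q$ contribute at most $0.24\varepsilon$.

At level $q$, the relevant family is $G$, $H$, $D$ and $G$, respectively. The other two families contribute at most $0.22\varepsilon$. Within the relevant family, the member $r$ places after the current index has weighted violation proportional to $e^{-z}(1+z)$. Here $z=r\kappa/\beta$, or $z=r\kappa/\beta'$ for $D$. This function has its unique maximum at $z=0$.

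At steps 3 and 5, the prescribed constraint thus has weighted violation at least $1.8\varepsilon$, while that of $Z_q$ is below $\beta$. At step 1, $G_i$ has weighted violation at least $0.9\varepsilon$ and exceeds $Z_q$ by (9). At the final step, (9) shows that $Z_q$ has weighted violation above $0.9\varepsilon$ and exceeds every $G_i$.

The path is therefore a run with $\rho=1$, and every pick has weighted violation at least $\varepsilon$.

**The remaining properties.** Take $c=(1,\eta,\dots,\eta^{n-1})^T$. For small $\eta\in(0,1)$, all the finitely many edges of the ladders on the path have positive cost. These ladders are then non-degenerate, hence regular for the order (1). By Lemma 2.2 the run is unchanged.

The origin is feasible, and it is the unique optimal solution because $x\ge0$ on $F$. The point $(1/3,\dots,1/3)$ is a Slater point. Divide all weighted constraints by a constant depending only on $n$, so that Assumption 1 holds. This gives $\gamma_n$.

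If $\varphi(x)\le1$, the constraints $Z_j$ bound all coordinates below, and the constraints $W_q$ then bound $x_2,\dots,x_n$ above. If also $c^Tx\le0$, then $x_1$ is bounded above. These bounds depend only on $n$, which gives $R_n$.

Finally, list the constraints, inserting $G_{1,0}$ between any two consecutive ones. Join neighbours along $[0,1]$ by convex combinations, using smooth transitions that are constant near their ends. This changes neither $\varphi$ nor the most violated constraint at any point of the run. The normal of $G_{1,0}$ has a negative first coordinate, and no normal has a positive one. Hence $a(t)\ne0$ throughout. This completes the proof of Theorem 2.3(c). ∎

## 5. Summary

For a solvable problem with bounded data, the lexicographic ladder algorithm finds an optimal generalized ladder point whenever the optimal set is bounded or the initial ladder has the optimal value. Continuity and a Slater point are not needed. For fixed $n\ge3$, the worst-case number of exchanges needed to reach violation $\varepsilon$ is of order $\varepsilon^{-(n-2)}$, up to a factor $\log^3(1/\varepsilon)$. We have not determined the exact logarithmic factor, and for the ladder points themselves we prove convergence only along a subsequence.

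## REFERENCES

[1] C. Carasso and P. J. Laurent, Un algorithme de minimisation en chaîne en optimisation convexe, *SIAM J. Control Optim.*, 16 (1978), 209–235.

[2] G. B. Dantzig, A. Orden and P. Wolfe, The generalized simplex method for minimizing a linear form under linear inequality restraints, *Pacific J. Math.*, 5 (1955), 183–195.

[3] M. A. Goberna and M. A. López, *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998. (General background.)

[4] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, *Math. Program.*, 137 (2013), 579–586.

[5] V. Klee and G. J. Minty, How good is the simplex algorithm?, in *Inequalities III*, Academic Press, New York, 1972, 159–175.

[6] P. J. Laurent and C. Carasso, An algorithm of successive minimization in convex programming, *RAIRO Anal. Numér.*, 12 (1978), 377–400.

[7] Y. Liu, An exterior point method for linear programming based on inclusive normal cones, *J. Ind. Manag. Optim.*, 6 (2010), 825–846.

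[8] Y. Liu, Generalized corner optimal solution for LSIP: existence and numerical computation, *TOP*, 24 (2016), 19–43.

[9] Y. Liu and M.-F. Ding, A ladder method for linear semi-infinite programming, *J. Ind. Manag. Optim.*, 10 (2014), 397–412.

[10] A. Oustry and M. Cerulli, Convex semi-infinite programming algorithms with inexact separation oracles, arXiv:2307.14181.

[11] T. Radzik, Newton's method for fractional combinatorial optimization, in *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 1992, 659–669.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
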